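# Tight Bounds on Wasserstein Pruning for Multi-Objective Planning in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case work needed to approximate the risk-cost Pareto front in the stochastic hybrid model of Vielmetti, Cherenson, and Panagou. Their planner, SMO-SST, prunes state distributions that are close in Wasserstein distance. Let $K$ be the number of policy segments, $\epsilon\le1/4$ the additive tolerance, and $L\ge1$ the Lipschitz constant of the objectives with respect to reachable distributions. For fixed state dimension $d$ and bounded numbers of modes and segment choices, we prove that the optimal work, counted as model queries plus the size of the returned tree, is

$$\exp\Big(\Theta\big(\min\{K,\ (KL/\epsilon)^{d/(d+1)}\}\big)\Big).$$

The subexponential bound is attained by a particle planner that prunes only at widely spaced depths. The lower bound is unconditional and holds for every randomized planner. Under Gap-ETH, the exponent in $K$ persists, up to a logarithmic factor, for explicitly given systems whose objectives are Lipschitz in the state itself. Finally, we construct one-dimensional systems on which SMO-SST with uniform policy sampling needs $\exp(\Omega(K))$ work for every witness radius, although $\exp(O(\sqrt K))$ suffices.

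## I. Introduction

This paper studies how much search can be saved by pruning probability distributions. The setting is that of [1]: a robot chooses up to $K$ feedback policies to execute in a reactive stochastic environment, and seeks the Pareto front of violation probability and expected cost. The planner of [1], SMO-SST, extends Stable Sparse RRT [2] by comparing nodes whose laws lie within Wasserstein distance $\delta_{\rm w}$ of a common witness.

The error bound in [1] is of order $KL\delta_{\rm w}$, and the tree size is bounded through a covering number of Wasserstein space. At tolerance $\epsilon$ in dimension $d$, that covering argument gives $\exp(O((KL/\epsilon)^d))$ nodes. For a finite policy library, this is no better than listing all $\exp(O(K))$ sequences. It is therefore unclear whether Wasserstein continuity helps at all in the worst case.

For deterministic systems, pruning has been extended to multiple objectives [3], and the analysis of [2] has recently been repaired [4]. For differentially flat systems, pruning reduces the tree to a size polynomial in the horizon [5].

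Choosing a policy sequence in advance is an instance of planning in an unobservable Markov decision process. Such problems are NP-hard [6] and hard to approximate [7]. The closest general result is that of Hsu, Lee, and Rong [8], who bound planning time by the covering number of the reachable beliefs. Quasipolynomial planning is possible with informative observations [9], which a fixed sequence cannot use to select its next segment. Exponential lower bounds are known when Lipschitz constants compound over time [10], and when transitions depend on the law itself [11]. Our lower bounds hold even with bounded $L$ and ordinary Markov transitions.

To our knowledge, the dependence on the horizon in fixed dimension has not been determined. We make the following contributions, with the dimension and the numbers of modes and segment choices fixed.

1. **Algorithm:** Pruning only at checkpoints reduces the work to $\exp(O((KL/\epsilon)^{d/(d+1)}))$, using particles alone (Theorem 1).
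2. **Lower bounds:** For $\epsilon\le1/4$, no planner that queries the model improves on both this exponent and that of enumeration by more than a constant factor (Theorem 2). Under Gap-ETH, and for a small constant $\epsilon$, a full description of the system saves at most a factor $O(\log K)$ in the exponent (Theorem 3).
3. **Evaluation:** With uniform policy sampling, SMO-SST needs $\exp(\Omega(K))$ nodes on one system with $d=L=1$, however its sparsity parameters are set (Theorem 4).

The exponent has a simple explanation. A budget of $e^H$ nodes resolves laws to accuracy about $H^{-1/d}$. It also pays for about $H$ consecutive segments without pruning. The total error is then about $(K/H)LH^{-1/d}$, which equals $\epsilon$ at $H=(KL/\epsilon)^{d/(d+1)}$.

*Organization:* Sections II and III give the model and the problem. Section IV presents the planner, Section V proves the upper and lower bounds, Section VI analyzes SMO-SST, and Section VII concludes.

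## II. System Model

*Notation:* $\|\cdot\|$ is the Euclidean norm, $e_1$ is the first basis vector, and $x^{(1)}$ is the first coordinate of $x$. The map $\operatorname{clip}$ truncates to $[0,1]$. Hidden constants may depend on the dimension, the number of modes, and the maximum segment duration.

We use the model of [1]. A joint state $y=(x,m,z)\in\mathcal Y=\mathcal X\times\mathbb M\times\mathcal Z$ consists of the ego state, a mode from a finite set, and a continuous environment state. The sets $\mathcal X\subset\mathbb R^{n_e}$ and $\mathcal Z\subset\mathbb R^{n_z}$ are compact and convex, and $d:=n_e+n_z\ge1$. With IID disturbances $w_t,\nu_t$,

$$x_{t+1}=f_e(x_t,u_t,w_t),\quad m_{t+1}\sim\rho_{m_t,\cdot}(x_t,z_t),\quad z_{t+1}=f_\xi(m_t,m_{t+1},z_t,x_t,\nu_t).$$

Given the current state, the mode draw and the two disturbances are independent. Controls and disturbances range over compact sets. The bit $b_t$ records whether the closed set $\mathcal Y_{\rm safe}$ has been left by time $t$. The metrics are

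$$d_{\mathcal Y}(y,y')=\|x-x'\|+\|z-z'\|+C_M\mathbf 1_{m\ne m'},\qquad d_b=d_{\mathcal Y}/D_{\mathcal Y}+|b-b'|,$$

where $D_{\mathcal Y}=\max\{1,\operatorname{diam}\mathcal Y\}$. The 1-Wasserstein distance $W_1$ is taken with respect to $d_b$.

**Assumption 1 (Regularity [1]).** The dynamics, mode probabilities, policies, running cost $\ell$, and terminal cost $\ell_T$ are Lipschitz in the continuous state and the control. One step ends within distance $\eta$ of $\partial\mathcal Y_{\rm safe}$ with probability at most $L_\partial\eta$.

We call these the *one-step constants*, and write $L_\rho$ for that of the mode probabilities. Costs are scaled so that $\ell,\ell_T\in[0,1]$.

### A. Feedback Policy Sequences

A *segment* is a policy $\pi:\mathcal Y\to\mathcal U$ from a library $\Pi$, together with a duration in $\{1,\dots,\tau_{\max}\}$. Unless stated otherwise, the number $A\ge2$ of segments is finite. Let $\Sigma$ be the set of sequences of at most $K$ segments, and write $\sigma\gamma$ for concatenation.

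Executing $\sigma$ from the initial state produces a final law $P_\sigma$ of $(y,b)$ and an objective vector $J(\sigma)=(q_\sigma,c_\sigma)$. The risk $q_\sigma$ is the probability that $b=1$ at the end. The cost $c_\sigma$ is the expected total running cost plus the expected terminal cost.

**Definition 1 (Sensitivity).** A system has *sensitivity* $L\ge1$ if

$$|q_{\sigma\gamma}-q_{\sigma'\gamma'}|\le L\Delta,\qquad |(c_{\sigma\gamma}-c_\sigma)-(c_{\sigma'\gamma'}-c_{\sigma'})|\le L\Delta\tag{1}$$

whenever $\sigma,\sigma'$ have equal length and $\gamma,\gamma'$ are admissible continuations with the same durations. Here $\Delta$ is $W_1(P_\sigma,P_{\sigma'})$ plus the largest uniform distance between corresponding policies of $\gamma$ and $\gamma'$.

This is the conclusion of [1, Theorem 1], on which the guarantee for SMO-SST rests. The constant $L$ may depend on $K$, and the explicit estimates in [1] grow at least linearly with $K$. We treat $L$ as a parameter.

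## III. Problem Formulation

**Definition 2 ($\epsilon$-Solution).** A set $R\subseteq\Sigma$ is an *$\epsilon$-solution* if, for every $\sigma\in\Sigma$, some $r\in R$ satisfies $J(r)\le J(\sigma)+(\epsilon,\epsilon)$ componentwise.

**Definition 3 (Work).** A planner is given $L$, $\epsilon$, and all problem data except $f_e,f_\xi,\rho$. A *query* does one of the following:

- it evaluates one of these three functions exactly at any point;
- it extends the empty sequence, or a previously generated one, by a segment and returns the exact law and objective vector of the result.

The planner's *work* is its number of queries plus the number of distinct nonempty prefixes of the sequences it returns.

The second kind of query is the `Propagate` operation of [1]. All other computation, including the evaluation of $W_1$, is free in this measure. Our goal is to find the least work that yields an $\epsilon$-solution. Throughout,

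$$\Lambda:=KL/\epsilon.$$

## IV. Methods

### A. Preliminaries: SMO-SST

In each iteration, SMO-SST picks a uniformly random active node of depth less than $K$ and appends a random segment. The child joins the nearest witness of the same depth if that witness is within $\delta_{\rm w}$ in $W_1$. Otherwise the child's law becomes a new witness.

Each witness keeps its non-dominated nodes, with at most one in each risk bin of width $\delta_q$. Among nodes with equal objective vectors, it keeps the earliest. The nodes kept by the witnesses are the active ones.

### B. Keys for Distributions

We replace witnesses by a hash of the law, based on the classical staircase covering of [12].

Fix an integer $g\ge1$. Enclose $\mathcal X\times\mathcal Z$ in a cube of side $D_{\mathcal Y}$ and divide it into $g^d$ equal boxes. Taking one copy for each value of $(m,b)$ gives $B=2|\mathbb M|g^d$ boxes. List each copy in serpentine order, so that consecutive boxes share a face, and reverse the direction from one copy to the next.

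Let $F_j(P)$ be the mass that $P$ gives to the first $j$ boxes. Given an empirical law $\hat P$, define

$$\operatorname{key}(\hat P):=\big(\lfloor BF_j(\hat P)\rfloor\big)_{j=1}^B,\qquad \delta:=(d+9)/g.$$

**Lemma 1 (Keys).** There are at most $4^B$ keys. Suppose $\hat P,\hat P'$ have the same key, and that they estimate every $F_j(P)$ and $F_j(P')$, respectively, to within $1/B$. Then $W_1(P,P')\le\delta$.

*Proof.* A key is a nondecreasing list of $B$ integers in $[0,B]$, and there are $\binom{2B}{B}\le4^B$ such lists.

Moving a law to the box centers costs at most $d/(2g)$. Consecutive centers are at distance $1/g$ within a copy and at most $2$ between copies. The path through all centers therefore has length at most $B/g+4|\mathbb M|\le3B/g$.

Transport along this path sends mass $|F_j(P)-F_j(P')|\le3/B$ across its $j$th edge, at total cost at most $9/g$. Hence $W_1(P,P')\le d/g+9/g$. ∎

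### C. Checkpoint Pruning

The planner enumerates blocks of $h$ segments between prunings. Such blocks are macro-actions, as used for example in [13]. The point here is to balance their length against the resolution $g$.

**Algorithm 1: Checkpoint Pruning**

1. Set $g=\lceil(\Lambda\log_2A)^{1/(d+1)}\rceil$, $h=\lceil2\delta\Lambda\rceil$, and $V_0=\{\varnothing\}$.
2. For $k=1,\dots,K$:
   - Let $V_k$ contain all one-segment extensions of the sequences in $V_{k-1}$.
   - If $h$ divides $k$, simulate each $\sigma\in V_k$ from the initial state with $N_{\rm p}$ fresh particles. For each key, keep only one sequence of least estimated cost.
3. Return $V_0\cup\dots\cup V_K$.

## V. Analysis

We first bound the work of Algorithm 1. We then build systems that store a word in their state distribution, and use them to prove a matching lower bound. The last subsection treats explicitly given systems.

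### A. Upper Bound

**Theorem 1 (Subexponential Planning).** Consider a system of sensitivity $L$, and let $\epsilon\in(0,1]$ and $\beta\in(0,1/2]$. With $N_{\rm p}=\operatorname{poly}(\Lambda\log_2 A)\log(1/\beta)$ particles, Algorithm 1 returns an $\epsilon$-solution with probability at least $1-\beta$. Its work, and its number of arithmetic and sampling operations, are at most

$$A\log(1/\beta)\exp\!\big(O((\Lambda\log_2A)^{d/(d+1)})\big).$$

*Proof.* At most $4^B$ sequences survive a checkpoint, so no layer ever holds more than $4^BA^h$ sequences. By the choice of $g$ and $h$,

$$\log_2(4^BA^{h-1})\le4|\mathbb M|g^d+\frac{2(d+9)\Lambda\log_2A}{g}=O\big((\Lambda\log_2A)^{d/(d+1)}\big).$$

Each simulated cost lies in $[0,K\tau_{\max}+1]$. Apply Hoeffding's inequality conditionally on the past, and take a union bound over at most $K4^BA^h(B+1)$ estimates. For the stated $N_{\rm p}$, with probability at least $1-\beta$, every cumulative mass is accurate to $1/B$ and every cost to $\delta/2$. Polynomial factors in $\Lambda\log_2A$ are absorbed by the exponential, which proves the work bound.

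Assume these estimates are accurate. If $\sigma$ is discarded in favor of $r$, then $W_1(P_r,P_\sigma)\le\delta$ by Lemma 1, and $c_r\le c_\sigma+\delta$. By (1), every continuation $\gamma$ satisfies

$$J(r\gamma)\le J(\sigma\gamma)+(2L\delta,2L\delta).$$

Follow any target sequence through the layers, and at each checkpoint replace its current prefix by the retained one. The resulting sequence is returned. There are at most $K/h$ replacements, so each objective increases by at most $2L\delta K/h\le\epsilon$. ∎

The output can be thinned to $O(1/\epsilon)$ sequences within the same bound. Run the algorithm at tolerance $\epsilon/2$, estimate both objectives to within $\epsilon/8$, and keep the cheapest sequence in each risk bin of width $\epsilon/4$.

Parameterized policies are also covered. If $\Pi$ is a fixed Lipschitz image of a bounded finite-dimensional set, then (1) lets us replace it by an $\epsilon/(2L)$-net. The net has $\log A=O(\log(2L/\epsilon))$.

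### B. Storing Words in a Distribution

All our hard systems share the following data:

$$n_z=0,\quad\mathcal X=[-2,5]^d,\quad C_M=\tau_{\max}=1,\quad\ell=0,\quad\ell_T(x)=\operatorname{clip}(2-x^{(1)}).$$

Write $D:=D_{\mathcal Y}=7\sqrt d+1$. The initial mode is Idle. A state is unsafe exactly when it is in the absorbing mode Hit.

The safe set thus has empty boundary in $\mathcal Y$. Every $f_e$ below takes values in $[-1,4]^d$, so $L_\partial=1$ also works if the boundary is taken in the ambient space.

We extend Lipschitz maps from subsets of $\mathbb R^d$ coordinatewise, by McShane's formula $\inf_{x'}(f(x')+C\|x-x'\|_\infty)$ followed by truncation. This increases Lipschitz constants by a factor depending only on $d$.

The first construction keeps a tape in the digits of the ego state, an idea due to Moore [14]. There are two modes and two constant policies, $a\in\mathcal U=\{0,1\}$. Fix an integer $g\ge1$. A *configuration* consists of

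- a cell $\kappa\in\{0,\dots,3g-1\}^d$ and a parity bit $r$;
- instructions $p_1,\dots,p_K\in\{0,\dots,7\}$;
- history bits $s_1,\dots,s_K$.

We call $(p_j,s_j)$ the $j$th tape position. The configuration is represented by the *coded point*

$$x=\frac1g\Big[\kappa+\Big(\frac r2+\sum_{j=1}^K(p_j+8s_j)\,32^{-j-1}\Big)e_1\Big]\in[0,3]^d.\tag{2}$$

The sum in (2) is less than $1/64$. Summing geometric tails gives two facts.

- **(S1)** Coded points with different $(\kappa,r)$ are at least $31/(64g)$ apart.
- **(S2)** If $(\kappa,r)$ agree and the tapes first differ at position $j$, the distance lies between $\frac12\cdot32^{-j-1}/g$ and $16\cdot32^{-j-1}/g$.

A step with action $a$ reads $p_1$ and shifts the instructions one place to the left, padding with Wait. It then applies the effect of the instruction that was read.

| Code | Instruction | Effect on the configuration |
|---|---|---|
| 0, 1, 2 | Wait, Fire, Test | None |
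| 3, 4 | Write$_v$, $v\in\{0,1\}$ | $r\leftarrow r\oplus va$ and $s\leftarrow(a,s_1,\dots,s_{K-1})$ |
| 5 | Clear | $r\leftarrow0$ and $s\leftarrow0$ |
| 6 | Move | $\kappa^{(1)}\leftarrow\min\{\kappa^{(1)}+1,3g-1\}$ |
| 7 | Trap | If $a=1$, the new $p_1$ becomes Fire |

**Lemma 2 (Lipschitz Realization).** For each $a$, this update is $2^{14}$-Lipschitz on coded points.

*Proof.* Suppose two configurations share $(\kappa,r)$ and first differ at position $j\ge2$. Their images share $(\kappa,r)$ and the first $j-2$ tape positions. By (S2), their distance grows by a factor of at most $2^{10}$.

Any other two coded points are at least $2^{-11}/g$ apart, and each moves by at most $2/g$. Their distance grows by a factor of at most $1+2^{13}$. ∎

Extend the update to a map $\Phi_a:\mathbb R^d\to[0,3]^d$. Set $x_{\rm init}=-e_1$, $\chi(x)=\operatorname{clip}(-x^{(1)})$, and

$$f^\circ(x,a,w)=\chi(x)\,w+(1-\chi(x))\,\Phi_a(x).$$

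The disturbance $w$ is uniform on $N:=g^d$ coded points, one in each cell of $\{0,\dots,g-1\}^d$. Each has zero parity, zero history, and a program specified below. Thus the first step loads a random cell with its program, and later steps run that program.

Let $\mathcal F$ be the set of coded points with $p_1=$ Fire. For a parameter $\lambda\in(0,1]$, put

$$\rho_{\rm Idle,Hit}(x)=\lambda\max\{0,\,1-2^{11}g\operatorname{dist}(x,\mathcal F)\}.\tag{3}$$

By (S1) and (S2), executing Fire causes a hit with probability $\lambda$, and no other instruction causes one. We have $L_\rho\le2^{11}g\lambda$, and the other one-step constants are $O(1)$.

Let $n=\lfloor N/8\rfloor$. We need vectors $v_\kappa\in\mathbb F_2^n$, one for each initial cell, such that

$$\#\{\kappa:\langle v_\kappa,\omega\rangle=1\}\ge N/4\quad\text{for all nonzero }\omega\in\mathbb F_2^n.\tag{4}$$

This is a standard small-bias property [15]. Independent uniform vectors violate it with probability at most $(2^n-1)e^{-N/8}<1$, so such vectors exist.

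A *write block* in cell $\kappa$ is the list Write$_{v_{\kappa,1}},\dots,$ Write$_{v_{\kappa,n}}$. Our programs have the following properties:

- they differ between cells only in these subscripts;
- each write block is followed by a Clear before the next block starts;
- after the last Clear, they end with $2g$ Moves and then Waits.

Consequently $c_\sigma$ depends only on the length of $\sigma$. It equals $1$ until the first Move and $0$ after the last.

The *open word* of $\sigma$ lists the actions taken at Write instructions since the last Clear, padded with zeros to length $n$.

**Lemma 3 (Separation).** If $\sigma,\sigma'$ have equal length and different open words, then

$$W_1(P_\sigma,P_{\sigma'})\ge|q_\sigma-q_{\sigma'}|+\frac1{9gD}.$$

*Proof.* No Move has been executed, so each ego marginal is uniform on one point per cell. The parity in cell $\kappa$ is the inner product of $v_\kappa$ with the open word. By (4), the parities differ in at least a quarter of the cells.

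By (S1), a quarter of the first marginal is therefore at least $31/(64g)$ from the support of the second. Every coupling pays at least $31/(256gD)>1/(9gD)$ in the ego coordinate. It also pays at least $|q_\sigma-q_{\sigma'}|$ in the coordinate $b$. ∎

### C. A Matching Lower Bound

Lemma 3 shows that a system of sensitivity $L$ may distinguish two words by a risk of order $L/g$. Writing a word takes only $O(g^d)$ steps, so this penalty can be imposed many times.

**Theorem 2 (Lower Bound for All Planners).** For every $d\ge1$ there are $c_d,C_d>0$ with the following property. Let $L\ge1$ and $\epsilon\in(0,1/4]$, and suppose

$$H:=\min\{K,\Lambda^{d/(d+1)}\}\ge C_d.$$

There is a finite family of $d$-dimensional systems with two modes, two policies, unit durations, and sensitivity $L$. Their one-step constants are at most $C_d$, except that $L_\rho\le C_dL$. If a randomized planner returns an $\epsilon$-solution within work $Q$ with probability at least $1/2$ on each of them, then $Q\ge2^{c_dH}$.

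*Proof.* **Parameters.** Take

$$g=\big\lfloor(H/(72D))^{1/d}\big\rfloor,\qquad S=\lfloor K/N\rfloor,\qquad\lambda=4\epsilon/S.$$

For large $C_d$ we have $16\le N\le K/576$ and $n=\Omega(H)$. Moreover, $S\ge K/(2N)$ and $g^{d+1}\le\Lambda/(72D)$. Therefore $\lambda\le1$ and

$$\lambda\le\frac{8LN}{\Lambda}\le\frac L{9gD}.\tag{5}$$

In particular, $L_\rho=O(L)$. Before its final Moves, the program runs $S$ copies of the stage

$$\text{write block},\ \ \text{Test},\ \ \underbrace{\text{Wait},\dots,\text{Wait}}_{n-1},\ \ \text{Fire},\ \ \text{Clear}.$$

Loading and running it takes $1+S(2n+2)+2g\le K$ steps.

**The family.** For $\omega\in\{0,1\}^n$, let $E_\omega$ be the set of coded points with $p_1=$ Test, $p_{n+1}=$ Fire, and $(s_n,\dots,s_1)=\omega$. Put $\eta=32^{-n-1}/g$.

Membership in $E_\omega$ depends only on the first $n+1$ tape positions. Every other coded point is therefore at least $\eta/64$ from $E_\omega$. In particular, the open $\eta/128$-neighborhoods $U_\omega$ of the sets $E_\omega$ are pairwise disjoint. Define

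$$f^\omega(x,a,w)=f^\circ(x,a,w)-\max\{0,\ \eta-128\operatorname{dist}(x,E_\omega)\}\,e_1.$$

The added term is $128$-Lipschitz and vanishes outside $U_\omega$. On $E_\omega$ it subtracts one from digit $n$ of the image, which changes the pending Fire into Wait.

Thus, under $f^\omega$, a stage executes Fire unless its written word is $\omega$. Writing $\omega$ in every stage and completing the program gives $J=(0,0)$. A sequence that never tests $\omega$ either has cost $1$ or has risk

$$1-(1-\lambda)^S\ge1-e^{-4\epsilon}>2\epsilon.\tag{6}$$

**Sensitivity.** The cost inequality in (1) holds because cost depends only on length. The risk inequality is immediate for $\gamma\ne\gamma'$, since then $\Delta\ge1$.

For a common continuation $\gamma$, we have $1-q_{\sigma\gamma}=(1-q_\sigma)(1-\lambda)^{\phi}$, where $\phi$ counts the Fires executed during $\gamma$. This count is the same in every cell. It is the same for $\sigma$ and $\sigma'$ if their open words agree. Otherwise it differs by at most one, because only the current stage is affected. Hence

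$$|q_{\sigma\gamma}-q_{\sigma'\gamma}|\le|q_\sigma-q_{\sigma'}|+\lambda\,\mathbf 1_{\text{open words differ}}\le L\,W_1(P_\sigma,P_{\sigma'}),$$

by Lemma 3 and (5).

**Queries.** Fix the planner's random choices and run it on $f^\circ$ for at most $Q$ units of work. An evaluation of $f_e$ *touches* $\omega$ if its state argument lies in $U_\omega$. A generated sequence, or a prefix of a returned one, touches $\omega$ if its last step executes Test with open word $\omega$. Each unit of work touches at most one word.

If $\omega$ is untouched, all these queries have the same answers under $f^\omega$. For `Propagate` queries, this uses the fact that every proper prefix was generated earlier. On $f^\omega$ the planner then either exceeds its budget or returns only sequences that never test $\omega$. By (6), it fails.

Averaging over its random choices and a uniform $\omega$, its success probability is at most $Q2^{-n}$. Hence $Q\ge2^{n-1}$. ∎

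**Corollary 1 (Optimal Work).** Fix $d$ and upper bounds, each at least two, on the numbers of modes and segments. For $\epsilon\le1/4$ and sufficiently large $H$, the least work needed to find an $\epsilon$-solution with probability at least $1/2$ on every system of sensitivity $L$ is

$$\exp\Big(\Theta\big(\min\{K,(KL/\epsilon)^{d/(d+1)}\}\big)\Big).$$

*Proof.* Use the better of Algorithm 1 and listing $\Sigma$, and apply Theorem 2. ∎

Wasserstein sensitivity therefore permits subexponential worst-case work exactly when $L/\epsilon=o(K^{1/d})$.

### D. Explicit Systems with Lipschitz Values

The systems of Theorem 2 hide information in exponentially small digits, and they satisfy (1) on reachable laws of equal depth. We now show that the exponent does not depend on these features.

Call a system *statewise $L$-Lipschitz* if, for every $\gamma\in\Sigma$, the risk and expected cost increment of executing $\gamma$ are $L$-Lipschitz functions of the starting point $(y,b)$, over the whole augmented state space.

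The planner will receive the entire model, so we use a complexity hypothesis. The randomized Gap Exponential Time Hypothesis (Gap-ETH) [16], [17] asserts that the following task has no $2^{o(M)}$-time bounded-error algorithm for some $\alpha\in(0,1)$. Given a 3-CNF formula with $M$ clauses, decide whether it is satisfiable or every assignment violates at least $\alpha M$ clauses. We may take $\alpha$ rational.

**Theorem 3 (Explicit Systems).** Assume Gap-ETH. There is an $\epsilon_0>0$ such that, for every $d\ge1$, no randomized algorithm finds an $\epsilon_0$-solution with probability at least $2/3$ in time

$$\exp\!\big(o(K^{d/(d+1)}/\log K)\big).$$

This holds for $d$-dimensional systems with three modes and seven policies, given by rational piecewise linear formulas of size polynomial in $K$. Their one-step constants, sensitivity, and statewise Lipschitz constant are bounded in terms of $d$ alone.

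*Proof.* We encode the formula in an automaton whose transitions are local, and then embed the automaton in $\mathcal X$. The use of a routing network follows probabilistically checkable proof constructions such as [18].

**A local automaton.** Repeat literals so that each clause has three. Let $N$ be the least power of two with $N\ge3M$. Number the literal occurrences from zero in two ways, first grouped by variable and then grouped by clause. Let $\varphi$ be the permutation of $\{0,\dots,N-1\}$ that takes the first number to the second and fixes the unused numbers.

A *checker* has state $(i,e,v)\in\mathbb Z_N\times\{-1,0,1\}\times\{0,1\}$ and reads six letters:

- $\mathsf{val}_a$, for $a\in\{0,1\}$: if $i=0$, set $v\leftarrow v\oplus a$. In either case, decrement $i$.
- $\mathsf{dir}_{e'}$, for $e'\in\{-1,0,1\}$: if $i=0$, set $e\leftarrow e'$. In either case, decrement $i$.
- $\mathsf{go}$: set $i\leftarrow i+e$.

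During a block of $N$ letters of one of the first two kinds, a checker starting at $i$ uses the letter with index $i$ and returns to $i$.

By Beneš routing [19], $\varphi$ is an efficiently computable product of $2\log_2N-1$ permutations, each of which changes at most one fixed binary digit. A permutation that changes digit $j$ is carried out by one $\mathsf{dir}$ block followed by $2^j$ copies of $\mathsf{go}$. Hence some word $R$ of length at most $4N\log_2N$ moves every checker from $i$ to $\varphi(i)$.

Call a word *legal* if it is $\mathsf{val}(u)\,R\,\mathsf{val}(u')$ for $u,u'\in\{0,1\}^N$ such that

- in the first numbering, $u$ is constant on the occurrences of each variable;
- in the second numbering, the three values that $u'$ assigns to each clause satisfy it.

Legal words have length $T=2N+|R|$. On such a word, the checker started at $(i,0,0)$ ends with $v=u_i\oplus u'_{\varphi(i)}$. The word's *mismatch* is the fraction of $i$ for which $v=1$.

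A satisfiable formula has a legal word with mismatch zero. In the other case of the promise, every clause violated by $u$ contributes a mismatched occurrence. Every legal word then has mismatch at least $\theta:=\alpha/6$.

An *auditor* recognizes legal words. It stores the number of letters read, capped at $T+1$, the last two bits read, and an error flag. Assign each state a *verdict*:

- $+1$ for a checker with $v=0$;
- $-1$ for an auditor whose input so far is not a legal word;
- $0$ otherwise.

List the checker states by $\min(i,N-i)$, and then the auditor states by their counter. Every letter changes a state's place in this list by $O(1)$. Append at least one inert state, fixed by all letters, so that the total is $g^d=O(N\log N)$ for an integer $g$.

Let $\iota$ be a random start state. With probability $1/2$ it is the auditor's start, and otherwise it is $(i,0,0)$ for uniform $i$.

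**The system.** Divide $[0,1]^d$ into $g^d$ boxes in serpentine order, and place state $j$ at the center $o_j$ of box $j$. Its *core* is the set $\|x-o_j\|_\infty\le0.4/g$. Distinct cores are at least $0.2/g$ apart. Lipschitz extension gives the following maps on $\mathbb R^d$:

- for each letter $a$, an $O(1)$-Lipschitz map $\Phi_a$ into $[0,1]^d$ that sends core $j$ to the center of the successor of $j$;
- an $O(g)$-Lipschitz map $\upsilon$ into $[-1,1]$ that equals the verdict on each core;
- an $O(g)$-Lipschitz map $\psi$ into $[-1,1]$ with $\psi(o_j+te_1/(10g))=t$ for $t\in\{-1,0,1\}$.

The first item holds because each letter displaces the points of the cores by $O(1/g)$. Add a seventh action $\#$, with

$$\Phi_\#(x)=o_\iota+\upsilon(x)e_1/(10g).$$

In mode Idle, policy $a$ moves the ego to $\Phi_a(x+\zeta)$. The disturbance consists of a fresh $\iota$ and an independent $\zeta$, uniform on $[-0.2/g,0.2/g]^d$.

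The other two modes, Open and Hit, are absorbing. In these modes every policy selects a control that sends the ego to $2e_1$ or to $0$, respectively. We label the nine controls by distinct integers. With $\lambda=2\theta/g$, set

$$\rho_{\rm Idle,Open}=\lambda\max\{\psi,0\},\qquad\rho_{\rm Idle,Hit}=\lambda\max\{-\psi,0\}.$$

Start at the center of an inert state, and let $K=g(T+1)+3$. All one-step constants are $O(1)$.

A point within $0.1/g$ of a center remains in that core after $\zeta$ is added. The Idle ego therefore follows the automaton exactly. The action $\#$ restarts the automaton and displays the previous verdict to $\psi$ for one step.

**Statewise continuity.** Fix $b$, and let $V_\gamma(x,m)$ be either the final risk or the expected terminal cost of $\gamma$. For $m\ne$ Idle, it is constant on $[0,1]^d$. We claim that for $m=$ Idle its oscillation on $[0,1]^d$ is $O(\lambda)$.

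Run $\gamma$ from two points of $[0,1]^d$ with the same disturbances, at first freezing the mode at Idle. From any point of this cube, $x+\zeta$ lies in a core with probability at least $4^{-d}$. Once this happens on a letter, the run stays at centers, where $\psi=0$, until the first $\#$.

Each run therefore visits, in expectation, at most $4^d+1$ points with $\psi\ne0$, up to and including the point produced by the first $\#$. The two points produced by that action lie within $0.1/g$ of the same center. The runs coincide one step later.

Now restore the mode transitions. The probability that either run changes mode by the time they coincide is at most $2\lambda(4^d+1)$. Otherwise they either coincide or both end Idle in $[0,1]^d$, where $\ell_T=1$. This proves the claim.

For any $x\in\mathcal X$,

$$V_{a\gamma}(x,{\rm Idle})=\sum_m\rho_{{\rm Idle},m}(x)\;\mathbb E\,V_\gamma(\Phi_a(x+\zeta),m).$$

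The laws of $x+\zeta$ and $x'+\zeta$ differ by $O(g\|x-x'\|)$ in total variation. By the claim, each expectation is $O(\lambda g)$-Lipschitz in $x$. So is each mode probability, and $\lambda g=2\theta$.

In the other modes, a nonempty sequence has a value independent of $x$. The empty sequence, and the term $\ell_T(x)$ subtracted in a cost increment, are $1$-Lipschitz. States with different $m$ or $b$ are at least $1/D$ apart, and all values are bounded. Hence the system is statewise $O(1)$-Lipschitz.

Integrating over a coupling gives (1) for $\gamma=\gamma'$. For $\gamma\ne\gamma'$ it follows from $\Delta\ge1$. Thus the sensitivity is $O(1)$ as well.

**The reduction.** From the initial state, the mode can change only in the step after a $\#$. The first $\#$ displays verdict zero. Each later one closes the word read since the preceding $\#$.

Condition on the mode being Idle just after a word is closed. The start state $\iota$ for that word is independent of this event. The next mode is therefore

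- Hit with probability $\lambda/2$ if the word is illegal, and with probability zero otherwise;
- Open with probability $\lambda/2$ times the fraction of checkers that end with $v=0$.

Suppose the formula is satisfiable. Play $\#$, then $g$ copies of a zero-mismatch word each followed by $\#$, and then two letters. This sequence has length $K$, risk zero, and cost

$$(1-\theta/g)^g\le1-\theta+\theta^2/2.\tag{7}$$

Now consider any $\sigma\in\Sigma$ all of whose closed legal words have mismatch at least $\theta$. There are at most $g$ such words, so together they lead to Open with probability at most $\theta(1-\theta)$. An illegal word leads to Hit at least as often as it leads to Open. Hence

$$c_\sigma\ge1-\mathbb P(\text{Open is reached})\ge1-\theta+\theta^2-q_\sigma.\tag{8}$$

Set $\epsilon_0=\theta^2/5$. By (7) and (8), every $\epsilon_0$-solution for a satisfiable formula has a sequence containing a legal word of mismatch less than $\theta$. In the other case of the promise, no such word exists. Scanning the output therefore decides the problem.

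Finally, $N\le K=O((N\log N)^{1+1/d})$, so $K^{d/(d+1)}/\log K=O(M)$. An algorithm with the stated running time would contradict Gap-ETH. ∎

## VI. Evaluation of SMO-SST

It remains to ask whether a suitable witness radius lets SMO-SST itself reach the optimal exponent. One system rules out all radii. Small radii preserve exponentially many irrelevant words, while large radii erase decisions whose effects add up.

**Theorem 4 (No Radius Suffices).** For every sufficiently large $K$, there is a system with $d=1$, two modes, two policies, sensitivity $1$, and one-step constants bounded independently of $K$, such that the following holds.

Run SMO-SST with exact propagation, uniform policy sampling, and any $\delta_{\rm w}>0$ and $\delta_q\in(0,1]$. With probability $1-2^{-\Omega(K)}$, it holds no $\frac12$-solution before its tree has reached $2^{\Omega(K)}$ nodes. The constants do not depend on $\delta_{\rm w}$ or $\delta_q$.

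*Proof.* Use the dynamics $f^\circ$ and the hazard (3) of Section V-B, with $d=1$ and $D=8$. Take

$$g=\lfloor2^{-18}K\rfloor,\qquad n=\lfloor g/8\rfloor,\qquad S=\lfloor K/4\rfloor,\qquad\lambda=2^{-14}/g.$$

The program consists of one write block, a Clear, $S$ copies of (Trap, Wait), and $2g$ Moves. It fits within $K$ steps. Choosing action $0$ at every Trap gives $J=(0,0)$.

Two sequences of equal length execute different numbers of Fires during a common continuation only if they have just taken different actions at a Trap. The numbers then differ by one. By (S1) and (S2), the two ego supports are at least $2^{-11}/g$ apart, so

$$W_1(P_\sigma,P_{\sigma'})\ge|q_\sigma-q_{\sigma'}|+\lambda.$$

As in Theorem 2, this gives sensitivity $1$.

**Small radii: $\delta_{\rm w}<1/(72g)$.** The two sequences of length one have the same law and objective vector, so only one is retained. In the next $n$ levels, Lemma 3 gives every distinct word its own witness. Repeated sequences are discarded, and no retained node is replaced.

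Until it reaches relative depth $n$, the subtree below the retained node grows by filling a uniformly random vacant child position. We use the standard exponential potential for such trees [20]. For the process continued without a depth limit, let $\Psi_j$ be the sum of $2^{\text{depth}}$ over the $j+1$ vacant positions when the subtree has $j$ nodes.

Filling a position of weight $w$ increases the sum by $3w$. Since $\Psi_1=4$,

$$\mathbb E\Psi_{j+1}=\Big(1+\frac3{j+1}\Big)\mathbb E\Psi_j,\qquad\mathbb E\Psi_j=\binom{j+3}3\le(j+1)^3.$$

A node at relative depth $n$ forces $\Psi_j\ge2^n$. For $j=\lfloor2^{n/4}\rfloor$, this has probability at most $8\cdot2^{-n/4}$. Until that depth is reached, every sequence in the tree has cost $1$.

**Large radii: $\delta_{\rm w}\ge1/(72g)$.** All sequences that end with the Clear have the same law and objective vector. The first one generated is the only node ever retained at that depth.

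Suppose that only one node is ever retained at this depth or at some later one. Its two children have equal objective vectors, because the next mode is drawn from the parent's state. Their ego states differ only in the tape, so their laws are within $1/(512g)<\delta_{\rm w}$. The first child generated is retained permanently, and its action is an independent fair bit.

By induction, the rest of the tree is a single path with independent fair actions. Any node on it with cost less than $1$ has risk $1-(1-\lambda)^Z$, where $Z\sim\operatorname{Binomial}(S,1/2)$.

By Hoeffding's inequality, $Z\ge K/16$ with probability $1-2^{-\Omega(K)}$. In that event $\lambda Z\ge1$, so the risk is at least $1-1/e>1/2$. The planner then never holds a $\frac12$-solution. ∎

On this system, Algorithm 1 finds an $\epsilon$-solution with work $\exp(O(\sqrt K))$ for every fixed $\epsilon$. The large-radius case also gives a constant error at $L=1$ and $\delta_{\rm w}=\Theta(1/K)$, for arbitrarily small $\delta_q$. Thus the linear factor $K$ in the risk bound of [1, Theorem 3] cannot be reduced for SMO-SST.

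## VII. Conclusion

For fixed dimension and bounded numbers of modes and segment choices, we determined the worst-case work of risk-cost planning under Wasserstein sensitivity, up to a constant factor in the exponent. With $L$ and $\epsilon$ fixed, it is $\exp(\Theta(K^{d/(d+1)}))$. Checkpoint pruning attains this bound, whereas SMO-SST can require $\exp(\Omega(K))$ nodes at every radius.

These results are asymptotic and concern constructed systems. They do not predict performance on the pursuit-evasion benchmark of [1]. Two logarithmic gaps remain: the factor $\log K$ in Theorem 3, and the factor $\log(2L/\epsilon)$ that enters the upper bound for continuously parameterized policies.
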